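# Convergence of Relaxed Ordered Subsets Algorithms for Nonconcave Definable Objective Functions in Tomography

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahn and Fessler proved that two relaxed ordered subsets (OS) algorithms, modified BSREM and relaxed OS-SPS, converge under concavity assumptions, and asked whether they reach local maxima without concavity. We study box-constrained problems whose subobjective functions have Lipschitz gradients. Suppose that the objective is definable in an o-minimal structure, as the usual emission and transmission penalized likelihoods are, and that the stepsizes are nonincreasing, nonsummable, and square summable. We prove that the whole sequence generated by either algorithm converges to a Karush–Kuhn–Tucker point, even if such points are not isolated. For nonincreasing stepsizes, both summability conditions are necessary for this guarantee, and monotonicity cannot simply be dropped. For twice continuously differentiable, nondegenerate problems, modified BSREM with small enough stepsizes converges to a strict local maximizer from almost every starting image. With an arbitrarily small random dither, both algorithms do so almost surely from every admissible starting image. Given a twice continuously differentiable penalty and a system matrix of full column rank, almost every scanner calibration yields a nondegenerate problem. Without dither, relaxed OS-SPS can converge to a saddle point from an open set of starting images.**

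***Index Terms*—Image reconstruction, incremental gradient methods, Kurdyka–Łojasiewicz inequality, nonconvex penalties, transmission tomography.**

## I. Introduction

PENALIZED-LIKELIHOOD (PL) image reconstruction is commonly accelerated by ordered subsets (OS), in which each update sees one block of the data [2]. A fixed stepsize generally leaves the images cycling, so convergent variants let the stepsize decay. Early examples are the row-action maximum-likelihood algorithm [3] and block sequential regularized expectation-maximization (BSREM) [4].

Ahn and Fessler [1] analyzed two such methods without assumptions on the generated sequence. They showed that a modified BSREM converges when the objective is strictly concave, and that a relaxed form of the OS separable paraboloidal surrogates (OS-SPS) method [5] converges when every subobjective function is concave. Later work allowed more general relaxation [6], string averaging [7], and subiteration-dependent preconditioners [8], or altered the scaling to accommodate multiple maximizers [9]. The global convergence theorems in these papers also use concavity.

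Concavity fails for transmission scans with background events and for many edge-preserving penalties. Whether relaxed OS algorithms converge to local maxima in nonconcave cases is the closing question of [1]. Incremental optimization transfer [10] handles the transmission problem, but by a different algorithm that stores a surrogate for each subset.

The optimization literature supplies partial answers. Stationarity of *limit points* is known for broad classes of projected incremental and stochastic methods [11], [12]. Convergence of the whole sequence was obtained for unconstrained problems by Li, Milzarek, and Qiu [13], using the Kurdyka–Łojasiewicz (KL) inequality. Projecting after every subset, as OS-SPS does, obstructs this analysis because one pass no longer approximates a full-gradient step [14, Ex. 1]. The closest constrained results concern other updates. Qiu, Li, and Milzarek [15] introduce a normal map iteration. Josz, Lai, and Li [16] project once per pass and use stepsizes proportional to $n^{-\gamma}$, $1/2<\gamma<1$. Both papers allow more general constraints than we do and give rates.

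BSREM poses a different difficulty, since its scaling vanishes on the boundary. Chen and So [17] and Chen, Fan, and So [18] recently overcame this for Bregman methods that use the full gradient. Avoidance of saddle points has been studied for vanishing stepsizes [19], [20] and for random reshuffling and other stochastic recursions [21].

This paper treats the two algorithms of [1] as they stand. For definable objective functions on a box, with Lipschitz subset gradients, we determine exactly which nonincreasing stepsizes guarantee convergence to a Karush–Kuhn–Tucker (KKT) point. We then address local maxima for nondegenerate problems.

Section II states the problem and the algorithms. Section III describes the convergence results, and Section IV applies them to tomography. The formal statements and proofs are in the appendices.

## II. Nonconcave Tomography Problem

### A. PL Image Reconstruction

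We maximize $\Phi=\sum_{m=1}^M f_m$ over $\mathcal B=[0,U]^p$. *Throughout, each $f_m$ is continuously differentiable near $\mathcal B$, and $\nabla f_m$ is Lipschitz continuous on $\mathcal B$.* We write $\partial_j$ for $\partial/\partial\lambda_j$ and a prime for transposition.

In tomography, the counts $y_i$ are Poisson with means

$$\bar y_i(\lambda)=b_i\,\mu(a_i'\lambda)+r_i,\qquad i=1,\ldots,N \tag{1}$$

where $a_i'$ is the $i$th row of a nonnegative system matrix $A$, $b_i>0$ is an efficiency or blank scan factor, and $r_i>0$ is the mean background. We have $\mu(l)=l$ for emission and $\mu(l)=e^{-l}$ for transmission. We call $(b,r)$ the *calibration*. The PL objective is

$$\Phi(\lambda)=\sum_{i=1}^N\big(y_i\log\bar y_i(\lambda)-\bar y_i(\lambda)\big)-\beta\sum_{j\sim k}\omega_{jk}\psi(\lambda_j-\lambda_k) \tag{2}$$

where the last sum runs over neighboring pixels and the potential $\psi$ need not be convex. Each $f_m$ contains one subset of the likelihood terms and a share of the penalty.

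*1) Stationary Points:* Let $\mathcal F(\lambda)=\{j:0<\lambda_j<U\}$ be the set of free pixels, and let $\mathcal N(\lambda)$ be the normal cone of $\mathcal B$ at $\lambda$. Define

$$\mathcal Z=\{\lambda\in\mathcal B:\partial_j\Phi(\lambda)=0,\ \forall j\in\mathcal F(\lambda)\},\qquad \mathcal K=\{\lambda\in\mathcal B:\nabla\Phi(\lambda)\in\mathcal N(\lambda)\}.$$

The KKT set $\mathcal K$ consists of the points of $\mathcal Z$ with $\partial_j\Phi\le0$ where $\lambda_j=0$ and $\partial_j\Phi\ge0$ where $\lambda_j=U$. If $\Phi$ is strictly concave, each relatively open face of $\mathcal B$ contains at most one point of $\mathcal Z$. In that case $\mathcal Z$ is finite and $\mathcal K$ contains only the maximizer.

*2) Definability:* We call $\Phi$ *definable* if its graph over $\mathcal B$ belongs to an o-minimal structure on the real field. By Wilkie's theorem [22], this includes every function built by finitely many arithmetic operations, real powers, exponentials, logarithms, and case distinctions given by inequalities between such expressions. So (2) is definable whenever $\psi$ has this form.

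*3) Nondegeneracy:* Suppose that $\Phi$ is $C^2$. For $z\in\mathcal Z$, let $H(z)$ be the principal submatrix of $\nabla^2\Phi(z)$ indexed by $\mathcal F(z)$. We call $\Phi$ *nondegenerate* if every $z\in\mathcal Z$ satisfies the following:

- (N1) $H(z)$ is nonsingular, or $\mathcal F(z)=\emptyset$;
- (N2) $\partial_j\Phi(z)\ne0$ for all $j\notin\mathcal F(z)$;
- (N3) no coordinate of $z$ equals $U/2$, where the BSREM scaling has a corner.

By (N1) and (N2), the points of the compact set $\mathcal Z$ are then isolated, so $\mathcal Z$ is finite. Nondegeneracy is used only for local maximality. The next lemma adapts a standard genericity argument (cf. [23]) to the model (1).

*Lemma 1:* Let $\psi$ be $C^2$ and let $A$ have rank $p$. For almost every calibration, (2) is nondegenerate for all count vectors $y$ and all rational $U>0$. Also, for any $U$ and any $C^2$ function $\Phi$, the function $\Phi(\lambda)-s'\lambda$ is nondegenerate for almost every $s\in\mathbb R^p$.

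*Proof:* There are countably many pairs $(y,U)$, so fix one. Fix also the ratios $q_i=r_i/b_i$. The derivative of $\nabla\Phi(\lambda)$ with respect to $b$ is then $-A'\operatorname{diag}\{\dot\mu(a_i'\lambda)\}$, which has rank $p$.

Take index sets $F\subset\tilde F$ with $\tilde F\neq\emptyset$. Let the coordinates in $F$ range over $(0,U)$, and freeze each other coordinate at $0$, $U/2$, or $U$. The pairs $(\lambda,b)$ with $\partial_j\Phi=0$ for all $j\in\tilde F$ form a possibly empty $C^1$ manifold of dimension $N+|F|-|\tilde F|$. Project it onto the $b$ coordinates.

If $F\ne\tilde F$, the image is a null set. This accounts for all violations of (N2) and (N3). If $F=\tilde F$, a violation of (N1) is a critical point of the projection, and the critical values are null by Sard's theorem for $C^1$ maps in equal dimensions.

There are finitely many such manifolds. The exceptional pairs $(b,q)$ form a $\sigma$-compact set, which is null by Fubini's theorem, and $(b,q)\mapsto(b,r)$ is a diffeomorphism. The second claim follows in the same way with $s$ in place of $b$. ■

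### B. OS Algorithms

Let $\alpha_n>0$ be the relaxation parameters, and write $\lambda^{n,0}=\lambda^n$, $\lambda^{n+1}=\lambda^{n,M}$, and $g^{n,m}=\nabla f_m(\lambda^{n,m-1})$. Modified BSREM is

$$\lambda^{n,m}=\lambda^{n,m-1}+\alpha_nD(\lambda^{n,m-1})g^{n,m} \tag{3}$$

where $D(\lambda)=\operatorname{diag}\{d_j(\lambda)\}$ and $d_j(\lambda)=\min\{\lambda_j,U-\lambda_j\}/p_j$ for constants $p_j>0$. It has two versions [1]:

- BSREM-I starts in $\operatorname{Int}\mathcal B$ and uses stepsizes small enough that $\alpha_n|g_j^{n,m}|<p_j$ always holds, which keeps the iterates there.
- BSREM-II starts anywhere in $\mathcal B$ and has no such bound. It projects any update that falls outside $\operatorname{Int}\mathcal B$ onto $[t,U-t]^p$, for a fixed small $t>0$.

The diagonally scaled incremental gradient method starts anywhere in $\mathcal B$ and reads

$$\lambda^{n,m}=\mathcal P_{\mathcal B}\big(\lambda^{n,m-1}+\alpha_nDg^{n,m}\big) \tag{4}$$

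where $D$ is a constant positive diagonal matrix and $\mathcal P_{\mathcal B}$ clips each pixel. Relaxed OS-SPS is one choice of $D$; we use that name for any choice.

Our proofs allow a perturbation $\xi^n$ to be added to $g^{n,M}$, provided that

$$\|\xi^n\|\le C_0\alpha_n \tag{5}$$

for a constant $C_0$. The algorithms of [1] have $\xi^n=0$. By a *dither* we mean independent random vectors $\xi^n$ that satisfy (5), infinitely many of which have a density. A dither may be arbitrarily small and arbitrarily infrequent. The stepsizes are always deterministic.

## III. Global Convergence Without Concavity

The stepsize conditions of [1] are

$$\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty. \tag{6}$$

Let $\bar\alpha_n=\sup_{k\ge n}\alpha_k$. We assume one of the following:

- (C1) $\mathcal Z$ is finite or countable, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$.
- (C2) $\Phi$ is definable, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n\bar\alpha_n<\infty$.

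For nonincreasing stepsizes, the conditions on $\alpha_n$ in (C2) are precisely (6).

### A. Modified BSREM

*Under (C1) or (C2), the iterates of BSREM-I and BSREM-II converge to a single KKT point* (Theorem 1, Appendix B). Case (C1) contains Theorem 1 of [1] and removes its square-summability assumption. Case (C2) permits continua of stationary points and needs no strict complementarity.

Two facts drive the proof. The error that subsets cause in pixel $j$ carries the factor $d_j$, so it fades near the boundary as fast as the useful step does. Also, a change of variables gives a KL inequality for the scaled gradient that remains valid on the boundary. Inequalities and reparameterizations of this kind are used for full gradients in [17], [18].

### B. Diagonally Scaled Incremental Gradient Method

*Under (C1) or (C2), the iterates of (4) converge to a single KKT point* (Theorem 2, Appendix C). Case (C1) is close to what the limit point theory of [11], [12] provides, and the main contribution is (C2). The result complements Theorem 2 of [1], which needs concave $f_m$ but neither definability nor Lipschitz gradients.

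To see the obstacle, take one pixel, $D=1$, $f_1=-2\lambda$, and $f_2=\lambda$. An iteration that starts at the maximizer $0$ ends at $\alpha_n$ when $\alpha_n\le U$. The errors in both the image and the objective are of first order, so they are not summable.

We therefore group iterations into windows of nearly constant total stepsize. On a box, clipping errors do not accumulate over a window, and the whole window acts as one inexact projected gradient step. An envelope of $\Phi$ then loses only the square of the remaining error. This argument combines three known tools: the Lipschitz property of reflection maps [24], time windows from stochastic approximation [25], [26], and the forward–backward envelope [27].

### C. Convergence to Local Maximizers

Suppose that the $f_m$ are $C^2$, $\Phi$ is nondegenerate, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. Appendix D (Theorem 3 and Corollary 1) shows the following.

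1. *Unperturbed BSREM-I with sufficiently small stepsizes converges to a strict local maximizer from almost every starting image.*
2. *With a dither, BSREM-I, BSREM-II, and relaxed OS-SPS converge almost surely to a strict local maximizer from every admissible starting image.*

We use the invariant cone argument behind stable manifold theorems, as in [19]–[21], applied to whole windows. The use of noise to exclude unstable limits goes back at least to [28].

### D. The Conditions on Relaxation Are Essential

Appendix E gives two kinds of polynomial counterexamples for each algorithm (Theorem 4). The first, together with Theorems 1 and 2, shows that *a nonincreasing relaxation sequence guarantees convergence to a KKT point on all definable problems if and only if it satisfies* (6). For BSREM-I, this refers to the problems on which its stepsize bound holds.

The second satisfies (6) with nonmonotone stepsizes, yet its iterates do not converge. So $\bar\alpha_n$ cannot be replaced by $\alpha_n$ in (C2).

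## IV. Results

Our results are analytical, and we report no simulations. Table I compares them with those of [1].

**TABLE I. Convergence Guarantees**

| Objective | Relaxation | Algorithm | Limit |
|---|---|---|---|
| Strictly concave [1] | (6) | BSREM-I, II | Maximizer |
| Concave $f_m$ [1] | (6) | OS-SPS | Maximizer |
| Countable $\mathcal Z$ | Vanishing, nonsummable | All three | KKT point |
| Definable | (6), nonincreasing | All three | KKT point |
| Nondegenerate, $f_m\in C^2$ | Vanishing, nonsummable, small | BSREM-I | Strict local maximizer, almost every start |
| Nondegenerate, $f_m\in C^2$ | Vanishing, nonsummable | All three, with dither | Strict local maximizer, almost surely |

The fourth row covers (2) for every system matrix and every data set, in emission and in transmission with background. Admissible potentials include the quadratic and Huber functions and the nonconvex functions $x^2/(\delta^2+x^2)$, $\log(1+x^2/\delta^2)$, and $1-e^{-x^2/\delta^2}$. Admissible stepsizes include the rule $\alpha_0/(\gamma n+1)$ of [1] and sequences as slow as $\alpha_0/(\sqrt{n+2}\,\log(n+2))$. If $\psi$ is $C^2$, $A$ has rank $p$, and $U$ is rational, Lemma 1 makes the last two rows applicable for almost every calibration, whatever counts are observed.

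Projection can steer an open set of starting points into a saddle, as is known from [29]. For a simple instance, take $M=1$, $U=5$, $D=I$, and

$$\Phi(\lambda)=\tfrac14(\lambda_1-\lambda_2)^2-\tfrac12(\lambda_1+\lambda_2+\lambda_3-3)^2-\tfrac12(\lambda_3-1)^2. \tag{7}$$

At $(0,0,4)$ we have $\partial_1\Phi=\partial_2\Phi=-1$. From every sufficiently close starting image, the first update of (4) clips both pixels to zero, and by symmetry $\lambda_1=\lambda_2$ from then on. Under (C2), the iterates converge to a KKT point in this plane. The restriction of $\Phi$ to the plane is strictly concave, so the limit is its maximizer $(1,1,1)$. However, $\Phi(1+s,1-s,1)=s^2$, so this point is a saddle. By Theorem 3, BSREM-I with small stepsizes avoids it from almost every starting image.

## V. Conclusion

For definable objectives with Lipschitz subset gradients, modified BSREM and relaxed OS-SPS converge without concavity, and (6) is the exact requirement on nonincreasing stepsizes. For nondegenerate $C^2$ problems, the question of [1] about local maxima has a positive answer for BSREM-I with small stepsizes from almost every starting image. With a dither, it has a positive answer for all three algorithms.

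The example (7) relies on symmetry. We have not determined whether undithered OS-SPS avoids saddles for almost every calibration and starting image. Convergence rates and constraint sets other than boxes are also left open.

## Appendix A

This appendix proves a convergence criterion shared by both algorithms. From here on, $c$ and $C$ are positive constants that do not depend on the iteration index and may change between occurrences. Define

$$G_{\rm B}(\lambda)=\|D(\lambda)^{1/2}\nabla\Phi(\lambda)\|,\qquad G_{\rm P}(\lambda)=\operatorname{dist}(\nabla\Phi(\lambda),\mathcal N(\lambda))$$

with $D(\lambda)$ as in (3). Both functions are lower semicontinuous, and their zero sets are $\mathcal Z$ and $\mathcal K$, respectively.

We say that $G$ has the *KL property* if, for each $E\in\mathbb R$, there are $\epsilon>0$ and a continuous concave function $\varphi:[0,\epsilon)\to[0,\infty)$, with continuous derivative $\dot\varphi>0$ on $(0,\epsilon)$, such that

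$$\dot\varphi\big(E-\Phi(\lambda)\big)\,G(\lambda)\ge1\quad\text{whenever }\lambda\in\mathcal B,\ 0<E-\Phi(\lambda)<\epsilon. \tag{8}$$

*Lemma 2:* If $\Phi$ is definable, then $G_{\rm P}$ and $G_{\rm B}$ have the KL property.

*Proof:* We use the definable KL inequality [30], [31] in its uniform form [32, Lemma 6]. Let $F$ be proper, lower semicontinuous, and definable, and let $F=F_0$ on a compact subset $\Omega$ of the domain of its limiting subdifferential $\partial F$. Then there are $\epsilon$ and $\varphi$ as above such that
$$\dot\varphi(F(u)-F_0)\operatorname{dist}(0,\partial F(u))\ge1$$
for all $u$ in a neighborhood of $\Omega$ with $0<F(u)-F_0<\epsilon$.

Take $F=-\Phi$ on $\mathcal B$, $F=+\infty$ elsewhere, and $\Omega=\{\lambda\in\mathcal B:\Phi(\lambda)=E\}$. By compactness, for small $\epsilon$ the points in (8) lie in the required neighborhood, and there are none if $\Omega=\emptyset$. This proves the claim for $G_{\rm P}$, on any box.

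For $G_{\rm B}$, put $\kappa(u)=3u^2-2u^3$. This maps $[0,1]$ onto itself, with $\kappa(u)\ge u^2$ and $1-\kappa(u)\ge(1-u)^2$. Hence $\dot\kappa^2\le36\min\{\kappa,1-\kappa\}$. Set $\lambda_j=U\kappa(u_j)$ and $\Psi(u)=\Phi(\lambda)$. Then $\Psi$ is definable on $[0,1]^p$ and $\|\nabla\Psi(u)\|\le CG_{\rm B}(\lambda)$. The distance from $\nabla\Psi(u)$ to a normal cone is at most $\|\nabla\Psi(u)\|$. Apply the first part to $\Psi$ and multiply $\varphi$ by $C$. ■

Part (b) of the next lemma follows the general plan of the perturbed KL arguments in [13], [26].

*Lemma 3:* Let $G\ge0$ be lower semicontinuous on $\mathcal B$. Let $x^k,u^k\in\mathcal B$ and $E_k\in\mathbb R$, and let $\nu_k\ge0$ be bounded. Let $0<\tau_k\le1/2$ with $\sum_k\tau_k=\infty$, and let $\eta_k$ be nonincreasing with limit zero. Suppose that

$$E_{k+1}\ge E_k+c\tau_k\nu_k^2-C\tau_k\eta_k^2, \tag{9}$$

$$\|x^{k+1}-x^k\|\le C\tau_k(\nu_k+\eta_k), \tag{10}$$

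$$0\le\Phi(u^k)-E_k\le C\nu_k^2,\qquad G(u^k)+\|u^k-x^k\|\le C\nu_k. \tag{11}$$

Assume either (a) $G$ has at most countably many zeros, or (b) $G$ has the KL property and $\sum_k\tau_k\eta_k<\infty$. Then $E_k$ converges, and $x^k$ converges to a zero of $G$.

*Proof:* By (11) and lower semicontinuity, we have the following:

($*$) If $\nu_k\to0$ and $x^k\to z$ along a subsequence, then $G(z)=0$ and $E_k\to\Phi(z)$ along that subsequence.

The $E_k$ are bounded by (11), so (9) forces $\liminf\nu_k=0$. It therefore suffices to show that $E_k$ and $x^k$ converge.

*Case (a).* The set $\Phi(\{G=0\})$ is compact and countable. If $E_k$ does not converge, choose an interval $[a,b]$ disjoint from this set with $\liminf E_k<a<b<\limsup E_k$. By ($*$), $\nu_k$ is bounded away from zero over the large $k$ with $E_k\in[a,b]$. For these $k$, (9) gives $E_{k+1}\ge E_k$. For large $k$ with $E_k>b$, it gives $E_{k+1}\ge a$. Thus $E_k\ge a$ eventually, a contradiction.

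So $E_k$ converges. Then $\tau_k\nu_k^2\to0$ by (9), and $x^{k+1}-x^k\to0$ by (10). The set of limit points of $x^k$ is therefore connected. If it is not a singleton, it is uncountable and contains a point $z$ with $G(z)>0$.

Choose $\rho>0$ so that the closed ball of radius $2\rho$ about $z$ contains no zero of $G$ and omits some limit point. By ($*$), $\nu_k$ is bounded away from zero over the large $k$ with $x^k$ in this ball. For these $k$, (9) and (10) give $E_{k+1}-E_k\ge c\|x^{k+1}-x^k\|$. The sequence travels infinitely often from within $\rho$ of $z$ to the outside of the ball, and each passage raises $E_k$ by at least $c\rho$. This contradicts the convergence of $E_k$.

*Case (b).* Put $T_k=C\sum_{i\ge k}\tau_i\eta_i^2$, with $C$ from (9). Then $E_k-T_k$ is nondecreasing and bounded, so $E_k$ has a limit $E$. The numbers $s_k=E-E_k+T_k$ decrease to zero, and

$$c\tau_k\nu_k^2\le s_k-s_{k+1},\qquad s_k\le\big(E-\Phi(u^k)\big)+C\nu_k^2+T_k. \tag{12}$$

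By (10), it suffices to prove $\sum_k\tau_k\nu_k<\infty$. Consider large $k$ with $\nu_k>0$, so that $s_k>0$. At least one of the last three terms in (12) is $\ge s_k/3$, and we classify $k$ accordingly.

In the first class, $s_k/3\le E-\Phi(u^k)\le s_k$. Then (8), (11), and concavity give $1\le C\dot\varphi(s_k/3)\nu_k$, so
$$\tau_k\nu_k\le C\dot\varphi(s_k/3)(s_k-s_{k+1})\le C\big(\varphi(s_k/3)-\varphi(s_{k+1}/3)\big).$$
In the second class, $\nu_k\ge c\sqrt{s_k}$, so $\tau_k\nu_k\le C(\sqrt{s_k}-\sqrt{s_{k+1}})$. Both bounds are summable.

In the third class, $s_k\le3T_k$. For $l\ge0$, let
$$I_l=\Big\{k:2^l\le\sum_{i<k}\tau_i<2^{l+1}\Big\},\qquad e_l=\max_{k\in I_l}\eta_k.$$
We have $2^{l-1}\le\sum_{k\in I_l}\tau_k\le2^{l+1}$. Monotonicity of $\eta_k$ gives $2^{l-1}e_{l+1}\le\sum_{k\in I_l}\tau_k\eta_k$, and so $\sum_l2^le_l<\infty$.

Let $k_l$ be the first index of the third class in $I_l$, if there is one. By the Cauchy–Schwarz inequality and (12),
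$$\sum_{k\in I_l,\ k\ge k_l}\tau_k\nu_k\le C2^{l/2}\sqrt{s_{k_l}}\le C2^{l/2}\Big(\sum_{i\ge l}2^ie_i^2\Big)^{1/2}\le C\sum_{i\ge l}2^{(l+i)/2}e_i.$$
The sum of the right side over $l$ is at most $C\sum_i2^ie_i<\infty$. ■

## Appendix B

This appendix treats modified BSREM.

*Lemma 4:* If $\alpha_n\to0$, then for all large $n$ both versions follow (3), their subiterates lie in $\operatorname{Int}\mathcal B$, and

$$\lambda_j^{n+1}=\lambda_j^n+\alpha_nd_j(\lambda^n)\big(\partial_j\Phi(\lambda^n)+O(\alpha_n)\big),\quad\forall j. \tag{13}$$

*Proof:* By construction, every subiterate after the starting image is interior. The $g^{n,m}$ are bounded, so for large $n$ the update (3) moves each pixel by less than half its distance to $\{0,U\}$. The extra projection of BSREM-II is then never used.

Since $d_j$ is a Lipschitz function of $\lambda_j$ alone, (3) gives
$$|d_j(\lambda^{n,m})-d_j(\lambda^{n,m-1})|\le C\alpha_nd_j(\lambda^{n,m-1}).$$
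Hence $d_j(\lambda^{n,m-1})=d_j(\lambda^n)(1+O(\alpha_n))$. Also, $g^{n,m}=\nabla f_m(\lambda^n)+O(\alpha_n)$ by Lipschitz continuity and (5). Summing (3) over $m$ gives (13). ■

*Theorem 1:* Assume (5) and either (C1) or (C2). For BSREM-I and BSREM-II, there is $\lambda^*\in\mathcal K$ such that $\lambda^{n,m}\to\lambda^*$ for every $m$.

*Proof:* Let $\nu_n=G_{\rm B}(\lambda^n)$. By (13), $\|\lambda^{n+1}-\lambda^n\|\le C\alpha_n(\nu_n+\alpha_n)$. Since $\nabla\Phi$ is Lipschitz, for large $n$ we get
$$\Phi(\lambda^{n+1})-\Phi(\lambda^n)\ge\alpha_n\nu_n^2-C\alpha_n^2\nu_n-C\alpha_n^2(\nu_n+\alpha_n)^2\ge\tfrac12\alpha_n\nu_n^2-C\alpha_n^3.$$
After finitely many terms are discarded, (9)–(11) hold with $G=G_{\rm B}$, $x^n=u^n=\lambda^n$, $E_n=\Phi(\lambda^n)$, $\tau_n=\alpha_n$, and $\eta_n=\bar\alpha_n$. By Lemmas 2 and 3, $\lambda^n\to\lambda^*\in\mathcal Z$. The subiterates have the same limit because $\alpha_n\to0$.

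Suppose that $\lambda_j^*=0$ and $\partial_j\Phi(\lambda^*)>0$. By (13), the positive sequence $\lambda_j^n$ is eventually increasing, so it cannot tend to zero. The same argument for $U-\lambda_j^n$ excludes $\lambda_j^*=U$ with $\partial_j\Phi(\lambda^*)<0$. Thus $\lambda^*\in\mathcal K$. ■

## Appendix C

This appendix treats (4). In the variables $D^{-1/2}\lambda$, the algorithm has scaling matrix $I$ and the constraint set is still a box. Lemma 3 and the claim about $G_{\rm P}$ in Lemma 2 hold on any box, so we assume $D=I$.

The first lemma is a discrete form of the Lipschitz property of reflection maps [24].

*Lemma 5:* Let $\pi$ be the projection onto a compact interval. Suppose that $x_0=\tilde x_0$, $x_{i+1}=\pi(x_i+v_i)$, and $\tilde x_{i+1}=\pi(\tilde x_i+\tilde v_i)$. Then
$$|x_i-\tilde x_i|\le2\max_{l\le i}\Big|\sum_{q<l}(v_q-\tilde v_q)\Big|.$$

*Proof:* By symmetry, suppose that $x_i>\tilde x_i$. Let $l<i$ be the last index with $x_l\le\tilde x_l$. For $l\le q<i$ we have $x_{q+1}>\tilde x_{q+1}$, so $x_{q+1}$ is not the lower endpoint and $\tilde x_{q+1}$ is not the upper one. Therefore $x_{q+1}\le x_q+v_q$ and $\tilde x_{q+1}\ge\tilde x_q+\tilde v_q$. Summing gives $x_i-\tilde x_i\le\sum_{l\le q<i}(v_q-\tilde v_q)$. ■

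Let $L>0$ bound the sum of the Lipschitz constants of the $\nabla f_m$, and put $\tau=\min\{1/2,\,1/(20\sqrt pL)\}$. Assume $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. We let each subiteration of iteration $n$ take *time* $\alpha_n/M$.

Choose $n_0$ with $\bar\alpha_{n_0}\le\tau$, and let $n_{k+1}$ be the first index with $\sum_{n_k\le n<n_{k+1}}\alpha_n\ge\tau$. These iterations form window $k$. Define
$$x^k=\lambda^{n_k},\quad u^k=\mathcal P_{\mathcal B}\big(x^k+\tau\nabla\Phi(x^k)\big),\quad\nu_k=\|u^k-x^k\|,\quad\eta_k=\bar\alpha_{n_k}.$$
The duration of window $k$ lies in $[\tau,\tau+\eta_k]$. Let $w_k$ be the largest distance from $x^k$ to a subiterate in the window, including $x^{k+1}$.

*Lemma 6:* For all $k$,

$$w_k\le\tfrac54\nu_k+C\eta_k,\qquad\|x^{k+1}-u^k\|\le\tfrac14\nu_k+C\eta_k. \tag{14}$$

*Proof:* Start a comparison sequence at $x^k$, with every $g^{n,m}$ in the window replaced by $\nabla\Phi(x^k)/M$. Its increments have a fixed sign in each coordinate, so after time $t$ it equals $\mathcal P_{\mathcal B}(x^k+t\nabla\Phi(x^k))$. This point is Lipschitz in $t$, and its distance from $x^k$ is nondecreasing in $t$. The comparison sequence therefore stays within $\nu_k+C\eta_k$ of $x^k$ and ends within $C\eta_k$ of $u^k$.

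Before clipping, the increments of the two sequences differ by
$$\alpha_n\big(g^{n,m}-\nabla f_m(x^k)\big)+\alpha_n\big(\nabla f_m(x^k)-\nabla\Phi(x^k)/M\big).$$
Partial sums of the first term have norm at most $2\tau Lw_k+C\eta_k$, by (5). The second term sums to zero over each complete iteration, so its partial sums have norm at most $C\eta_k$.

Lemma 5, applied to each coordinate, shows that the two sequences stay within
$$2\sqrt p\,(2\tau Lw_k+C\eta_k)\le w_k/5+C\eta_k$$
of each other. Hence $w_k\le\nu_k+w_k/5+C\eta_k$ and $\|x^{k+1}-u^k\|\le w_k/5+C\eta_k$. These imply (14). ■

*Theorem 2:* Assume (5) and either (C1) or (C2). For (4), there is $\lambda^*\in\mathcal K$ such that $\lambda^{n,m}\to\lambda^*$ for every $m$.

*Proof:* The point $u^k$ maximizes
$$Q_k(u)=\Phi(x^k)+\nabla\Phi(x^k)'(u-x^k)-\frac1{2\tau}\|u-x^k\|^2$$
over $\mathcal B$. Put $E_k=Q_k(u^k)$. Since $L\tau\le1/2$,

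$$\frac1{4\tau}\|u-x^k\|^2\le\Phi(u)-Q_k(u)\le\frac3{4\tau}\|u-x^k\|^2,\quad\forall u\in\mathcal B. \tag{15}$$

By (14), $\|x^{k+1}-u^k\|^2\le\nu_k^2/8+C\eta_k^2$. Using (15) for $k+1$ and then for $k$, we obtain
$$E_{k+1}\ge Q_{k+1}(u^k)\ge\Phi(u^k)-\frac3{32\tau}\nu_k^2-C\eta_k^2\ge E_k+\frac5{32\tau}\nu_k^2-C\eta_k^2.$$
This is (9) with $\tau_k=\tau$, and (14) gives (10).

Optimality of $u^k$ means that $\nabla\Phi(x^k)-(u^k-x^k)/\tau\in\mathcal N(u^k)$. Thus $G_{\rm P}(u^k)\le(L+1/\tau)\nu_k$, which together with (15) gives (11). Under (C2) we also have
$$\tau\sum_k\eta_{k+1}\le\sum_n\alpha_n\bar\alpha_n<\infty.$$

By Lemmas 2 and 3, $x^k\to\lambda^*\in\mathcal K$ and $E_k$ converges. Then $\nu_k\to0$ by (9) and $w_k\to0$ by (14), so all subiterates converge to $\lambda^*$. ■

## Appendix D

This appendix excludes saddle points. We assume that the $f_m$ are $C^2$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. For (4) we again take $D=I$.

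Call $z\in\mathcal K$ a *regular saddle* if $H(z)$ has a positive eigenvalue and $z$ satisfies (N3) in the case of BSREM, or (N2) in the case of (4). Regular saddles need not be isolated. By Lemma 4, late iterations of either version of BSREM can be identified with the continuous update (3).

*Lemma 7:* For each regular saddle $z$, there is a matrix $J$ with an eigenvalue greater than one that has the following property. Given $\epsilon>0$, one can choose $\rho>0$ and $n_*$ as follows. Take a window that starts at an iteration $n\ge n_*$ and ends with the first iteration that brings its duration to at least one. If two runs use the same perturbations and stay within $\rho$ of $z$ throughout the window, their differences $\delta$ at its start and $\tilde\delta$ at its end satisfy

$$\|\tilde\delta-J\delta\|\le\epsilon\|\delta\|. \tag{16}$$

For (4), $J=\operatorname{diag}(e^{H(z)},0)$, with the free pixels listed first.

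*Proof:* Write $\mathcal F=\mathcal F(z)$, and let $o(1)$ denote quantities that vanish uniformly as $\rho\to0$ and $n_*\to\infty$. Each subiteration is $(1+C\alpha_n)$-Lipschitz, so all differences $\delta^{n,m}$ in the window are $O(\|\delta\|)$.

*BSREM.* By (N3), each $D\nabla f_m$ is $C^1$ near $z$ in $\mathcal B$. Let $S$ be the Jacobian of $D\nabla\Phi$ at $z$. Linearizing the $M$ updates gives
$$\delta^{n+1}=(I+\alpha_nS)\delta^n+\alpha_no(1)\|\delta\|.$$
Over the window, this yields (16) with $J=e^S$.

The rows of $S$ outside $\mathcal F$ have no off-diagonal entries, since $d_j(z)=0$ there. The principal block on $\mathcal F$ is $D_{\mathcal F}H(z)$, where $D_{\mathcal F}$ is the corresponding block of $D(z)$. This is similar to $D_{\mathcal F}^{1/2}H(z)D_{\mathcal F}^{1/2}$, which has a positive eigenvalue. Hence so does the block triangular matrix $S$.

*Algorithm (4).* Take $j\notin\mathcal F$. By symmetry, assume that $z_j=0$ and $\partial_j\Phi(z)=-2\gamma<0$. For small $\rho$, this pixel is clipped only at zero. Number the subiterations in the window consecutively. Let $x_i$ be the values of the pixel, $v_i$ its increments before clipping, and $t_i$ the elapsed times. With $\Sigma_{l,i}=\sum_{l\le q<i}v_q$, induction gives
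$$x_i=\max\Big\{x_0+\Sigma_{0,i},\ \max_{1\le l\le i}\Sigma_{l,i}\Big\},\qquad\Sigma_{i,i}=0.$$

The increments of a complete iteration sum to at most $-\gamma\alpha_n$. Thus $\Sigma_{l,i}\le-\gamma(t_i-t_l)+C\bar\alpha_{n_*}$ in both runs. Put $h=(\rho+C\bar\alpha_{n_*})/\gamma=o(1)$. Once $t_i>h$, only the terms with $l\ge1$ and $t_i-t_l\le h$ can attain the maximum. Each of them differs between the runs by at most $Ch\|\delta\|$. So after time $h$, the differences outside $\mathcal F$ are $o(1)\|\delta\|$.

The free pixels are never clipped, so
$$\delta_{\mathcal F}^{n+1}=(I+\alpha_nH(z))\delta_{\mathcal F}^n+\alpha_n\zeta^n.$$
Here $\|\zeta^n\|=o(1)\|\delta\|$ for iterations that start after time $h$. The earlier iterations have $\|\zeta^n\|\le C\|\delta\|$ and total duration $o(1)$. This gives (16) with the stated $J$. ■

*Theorem 3:* Under the assumptions of this appendix, the following hold.

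(a) Let $L_D$ be a common Lipschitz constant of the maps $D\nabla f_m$ on $\mathcal B$. For BSREM-I with $\xi^n=0$ and $\alpha_nL_D<1$ for all $n$, the starting images from which the iterates converge to a regular saddle form a null set.

(b) For any of the three algorithms with a dither, and any admissible starting image, convergence to a regular saddle has probability zero.

*Proof:* Fix a regular saddle $z$. Split $\mathbb R^p=X_+\oplus X_-$ into the invariant subspaces of $J$ for the eigenvalues of modulus greater than one and at most one. Then $X_+\ne\{0\}$. For some $\epsilon>0$, there are norms in which $J$ stretches vectors in $X_+$ by a factor of at least $1+3\epsilon$ and vectors in $X_-$ by at most $1+\epsilon$. Use their maximum $|\cdot|$ on $\mathbb R^p$, and choose $\rho$ small and $n_*$ large so that (16) holds in this norm. Then
$$|\delta_+|\ge|\delta_-|\quad\Longrightarrow\quad|\tilde\delta_+|\ge(1+2\epsilon)|\delta_+|\ge|\tilde\delta_-|.$$

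For $n\ge n_*$ and given $\xi^n,\xi^{n+1},\ldots$, let $W_n$ be the set of values of $\lambda^n$ for which the run from iteration $n$ onward stays in the closed ball of radius $\rho$ about $z$. This set is closed. Two of its points cannot differ by a nonzero vector in $X_+$, because their difference would grow geometrically over successive windows. By Fubini's theorem, $W_n$ is null.

Countably many of the corresponding open balls cover all regular saddles. If a run converges to a regular saddle, then for one of these balls $\lambda^n\in W_n$ for all large $n$.

For (a), each subiteration is injective with a Lipschitz inverse on its range, since $\alpha_nL_D<1$. The preimage of $W_n$ under $\lambda^0\mapsto\lambda^n$ is therefore null. Take the union over $n$ and the countable cover.

For (b), fix a ball of the cover and $n>n_*$ for which $\xi^n$ has a density. Condition on all the other perturbations, which fixes $\lambda^{n,M-1}$ and $W_{n+1}$. For BSREM, $\lambda^{n+1}$ is an invertible affine function of $\xi^n$, so it lies in $W_{n+1}$ with probability zero.

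For (4), the vectors in $X_+$ are supported on $\mathcal F(z)$, and those pixels are not clipped when $\lambda^{n+1}\in W_{n+1}$. If two values of $\xi^n$ differing by a nonzero vector in $X_+$ both led into $W_{n+1}$, the resulting points would also differ by such a vector, which is impossible. So the values that lead into $W_{n+1}$ form a null set. A countable union finishes the proof. ■

*Corollary 1:* If $\Phi$ is also nondegenerate, the iterates converge to a strict local maximizer over $\mathcal B$, for almost every starting image in case (a) and almost surely in case (b).

*Proof:* Condition (C1) holds, so the iterates converge to some $z\in\mathcal K$. By Theorem 3 and (N1)–(N3), outside the exceptional set either $\mathcal F(z)=\emptyset$ or $H(z)$ is negative definite. With (N2), these are the second-order sufficient conditions for a strict local maximum. ■

## Appendix E

This appendix constructs the counterexamples. Fix one of the three algorithms, its scaling constants, and $U$, and set $\xi^n=0$. All iterates below stay in $\operatorname{Int}\mathcal B$, and the stepsize bound of BSREM-I is met by taking the stated small parameters small enough.

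*Theorem 4:* (a) For every bounded positive sequence $\alpha_n$ that violates (6), there are polynomial $f_m$ in two variables and a starting image from which the iterates do not converge to a KKT point.

(b) There are polynomials $f_1,f_2,f_3$ in three variables, a starting image, and a positive sequence satisfying (6) for which the iterates do not converge.

*Proof of (a):* If $\sum_n\alpha_n<\infty$, take $M=1$ and $\Phi=s\lambda_1$, and start at the center of $\mathcal B$. For small $s>0$, the total motion is less than $U/4$, whereas KKT points have $\lambda_1=U$.

Now suppose that $\sum_n\alpha_n^2=\infty$. On $\mathbb R^2$, define
$$q_1=\tfrac12(u_1^2-u_2^2),\quad q_2=u_1u_2,\quad q_3=-q_1-q_2,\quad q_4=\tfrac34(\|u\|^2-1)^2,\quad q_5=-q_4.$$
Direct calculation gives
$$v(u):=\sum_{k<m}\nabla^2q_m\nabla q_k=(-u_2,u_1)'-\big[2+9(\|u\|^2-1)(3\|u\|^2-1)\big]u.$$
This field has no zero on the annulus $2/3\le\|u\|^2\le1$. It points strictly into the annulus on both boundary circles, where $u'v$ equals $2/3$ and $-2$, respectively.

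Let $z=(U/4,U/4)'$, let $S$ be the square root of the scaling matrix at $z$, and set $\lambda=z+\epsilon Su$ and $f_m(\lambda)=s\epsilon^2q_m(u)$. The updates become $u\mapsto u+s\alpha_nV_m(u)$, where $V_m=S^{-1}DS^{-1}\nabla q_m$. These smooth fields sum to zero, and they tend to $\nabla q_m$ in $C^1$ on $\|u\|\le2$ as $\epsilon\to0$.

Fix $\epsilon$ so small that $v_\epsilon=\sum_{k<m}(\partial V_m/\partial u)V_k$ retains the two stated properties of $v$. Taylor expansion gives, uniformly in $n$,

$$u^{n+1}=u^n+(s\alpha_n)^2\big(v_\epsilon(u^n)+O(s)\big). \tag{17}$$

For small $s$, the annulus is invariant; start there. If $u^n\to u^*$, then by (17) the increments of $v_\epsilon(u^*)'u^n$ are eventually at least $c\alpha_n^2$. Their sum diverges, a contradiction.

*Proof of (b):* Write $(x,y,w)=\lambda-(U/4,U/4,U/4)$ and $\sigma=y/x^4$. Let $P$ be the polynomial with $P(0)=1$ and $\dot P(\sigma)=\frac{105}8\sigma^2(1-\sigma^2)^2$, so that $P(-1)=0$ and $P(1)=2$. Define
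$$\chi(\sigma,w)=1-2P(\sigma)+wP(\sigma)\big(2P(\sigma)-3\big).$$
Choose $0<w_0<\min\{1/2,U/8\}$ so that $\chi_\sigma\le0$ for $|\sigma|\le2$ and $|w|\le w_0$. At $\sigma=-1,0,1$ we have $\chi_\sigma=0$, and $(\chi,\chi_w)$ equals $(1,0)$, $(-1-w,-1)$, and $(-3+2w,2)$, respectively. With $K=56$, the functions
$$f_1=\Phi=x^K\chi(y/x^4,w)-x^{K+1}y,\qquad f_2=y-4y^2/U,\qquad f_3=-f_2$$
are polynomials.

For either scaling, $V(y)=d_2\,(1-8y/U)$ satisfies $V(0)>0>\dot V(0)$. For small $y$ and small stepsize $\alpha$, the last two subiterations thus add $\kappa\alpha^2$ to $y$, with $\kappa\asymp1$. Here $\asymp$ means that the ratio lies between two positive constants.

Let $x>0$ be small, $|\sigma|\le2$, $|w|\le w_0$, and $0\le\alpha\le x$. One iteration produces changes that are continuous in $\alpha$ and satisfy

$$\begin{aligned}\Delta x&=\alpha d_1x^{K-1}\big(K\chi-4\sigma\chi_\sigma+O(x^5)\big),\qquad\Delta w=\alpha d_3x^K\chi_w,\\(x+\Delta x)^4\Delta\sigma&=\alpha\big[d_2(x^{K-4}\chi_\sigma-x^{K+1})+\kappa\alpha+O(x^{K+2})\big],\end{aligned} \tag{18}$$

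where $d_j\asymp1$. By choosing stepsizes, we can make three kinds of moves.

1. *Raise.* For a large constant $C$, the stepsize $Cx^2$ gives $\Delta\sigma>4$. By continuity, one iteration with $0<\alpha\le Cx^2$ raises $\sigma$ to any prescribed larger value in $[-2,2]$. It changes $x$ and $w$ by $O(x^{K+1})$.

2. *Lower.* With $\alpha=x^{K+2}$, (18) gives $-1<\Delta\sigma\le-c\alpha x^{K-3}$. Hence $|\Delta x|\le Cx^2|\Delta\sigma|$, $|\Delta w|\le Cx^3|\Delta\sigma|$, and $\alpha^2\le Cx^5|\Delta\sigma|$. Finitely many such iterations bring $\sigma$ into $(-2,-1)$. In total they change $x$ by $O(x^2)$ and $w$ by $O(x^3)$, and add $O(x^5)$ to $\sum\alpha_n^2$.

3. *Hold.* If $\sigma\in\{-1,0,1\}$, the bracket in (18) vanishes at some $\alpha\asymp x^{K+1}$, so $\sigma$ is unchanged. Then $\Delta x$ has the sign of $\chi$, and $\Delta w$ has the sign of $\chi_w$. Moreover, $|\Delta x|\asymp x^{2K}$, $|\Delta w|\asymp|\chi_w|\,x|\Delta x|$, and $\alpha^2\asymp x^2|\Delta x|$.

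Let $\epsilon_i=i^{-1/2}$. Cycle $i$ begins with $\sigma=-1$ and $\epsilon_i\le x\le2\epsilon_i$. Raise $\sigma$ to either $0$ or $1$, and hold until $x\le\epsilon_i/2$. Then lower $\sigma$ below $-1$, raise it to $-1$, and hold until $x\ge\epsilon_{i+1}$. This takes finitely many iterations, keeps $x\asymp\epsilon_i$, and ends in a starting state for cycle $i+1$.

The first hold moves $w$ by an amount $\asymp\epsilon_i^2$, downward if we chose $\sigma=0$ and upward if we chose $\sigma=1$. The other moves change $w$ by $O(\epsilon_i^3)$. The cycle adds $O(\epsilon_i^3)$ to $\sum\alpha_n^2$ and at least $c\epsilon_i^{2-K}$ to $\sum\alpha_n$.

Start with $w=0$ and a sufficiently large $i$. Since $\sum_i\epsilon_i^2=\infty$, we can drive $w$ alternately above $w_0/2$ and below $-w_0/2$ forever, while keeping $|w|\le w_0$. Since $\sum_i\epsilon_i^3<\infty$, the resulting stepsizes satisfy (6), and the iterates do not converge. ■

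## References

[1] S. Ahn and J. A. Fessler, "Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms," *IEEE Trans. Med. Imag.*, vol. 22, pp. 613–626, 2003.

[2] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, pp. 601–609, 1994.

[3] J. A. Browne and A. R. De Pierro, "A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography," *IEEE Trans. Med. Imag.*, vol. 15, pp. 687–699, 1996.

[4] A. R. De Pierro and M. E. B. Yamagishi, "Fast EM-like methods for maximum 'a posteriori' estimates in emission tomography," *IEEE Trans. Med. Imag.*, vol. 20, pp. 280–288, 2001.

[5] H. Erdoğan and J. A. Fessler, "Ordered subsets algorithms for transmission tomography," *Phys. Med. Biol.*, vol. 44, pp. 2835–2851, 1999.

[6] E. S. Helou Neto and A. R. De Pierro, "Convergence results for scaled gradient algorithms in positron emission tomography," *Inverse Problems*, vol. 21, pp. 1905–1914, 2005.

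[7] E. S. Helou *et al.*, "String-averaging expectation-maximization for maximum likelihood estimation in emission tomography," arXiv:1402.2455.

[8] J. Guo *et al.*, "A fast convergent ordered-subsets algorithm with subiteration-dependent preconditioners for PET image reconstruction," arXiv:2111.07886.

[9] E. S. Helou, M. V. W. Zibetti, and E. X. Miqueles, "Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction," arXiv:1608.04952.

[10] S. Ahn, J. A. Fessler, D. Blatt, and A. O. Hero, "Convergent incremental optimization transfer algorithms: Application to tomography," *IEEE Trans. Med. Imag.*, vol. 25, pp. 283–296, 2006.

[11] M. V. Solodov and S. K. Zavriev, "Error stability properties of generalized gradient-type algorithms," *J. Optim. Theory Appl.*, vol. 98, pp. 663–680, 1998.

[12] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, pp. 119–154, 2020.

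[13] X. Li, A. Milzarek, and J. Qiu, "Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality," *SIAM J. Optim.*, vol. 33, pp. 1092–1120, 2023.

[14] K. Mishchenko, A. Khaled, and P. Richtárik, "Proximal and federated random reshuffling," in *Proc. Int. Conf. Machine Learning*, 2022.

[15] J. Qiu, X. Li, and A. Milzarek, "A new random reshuffling method for nonsmooth nonconvex finite-sum optimization," arXiv:2312.01047.

[16] C. Josz, L. Lai, and X. Li, "Proximal random reshuffling under local Lipschitz continuity," arXiv:2408.07182.

[17] H. Chen and A. M.-C. So, "On the iterate convergence of Bregman projected gradient method," arXiv:2608.05035.

[18] H. Chen, J. Fan, and A. M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536.

[19] I. Panageas, G. Piliouras, and X. Wang, "First-order methods almost always avoid saddle points: The case of vanishing step-sizes," in *Adv. Neural Inform. Process. Syst.*, 2019.

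[20] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782.

[21] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001.

[22] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.

[23] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, vol. 4, pp. 425–430, 1979.

[24] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, pp. 31–62, 1991.

[25] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer, 2003.

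[26] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, pp. 1715–1755, 2015.

[27] A. Themelis, L. Stella, and P. Patrinos, "Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms," *SIAM J. Optim.*, vol. 28, pp. 2274–2303, 2018.

[28] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[29] M. Nouiehed, J. D. Lee, and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization," arXiv:1810.02024.

[30] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, pp. 556–572, 2007.

[31] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality," *Math. Oper. Res.*, vol. 35, pp. 438–457, 2010.

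[32] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, pp. 459–494, 2014.
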